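# Inference with a finite number of clusters when some clusters are arbitrarily noisy

Claude

*Autonomous unpublished manuscript*

**Abstract.** I determine how many arbitrarily noisy clusters a test of a cluster-level treatment effect can tolerate without losing consistency. The cluster estimates are independent, the level is α < 1/2, and the researcher does not know which clusters are noisy. The adjusted permutation test of Hagemann (2019) tolerates none at its tabulated levels. With symmetric errors, the exact limit is set by two binomial tail probabilities. A simple trimmed test attains this limit, and its size is the larger of the two tails rather than their sum. At feasible levels up to 1/4, a randomized version minimizes the worst-case type II error up to a factor of two, and this factor tends to one as noisy clusters become rare. With normal errors, monotone tests can tolerate no more clusters than the trimmed test. I also find the exact limits for non-monotone tests.

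## 1. Introduction

Empirical studies often compare a few treated states, schools, or firms with a few untreated ones. One way to handle dependence in such data is to compute an estimate from each cluster and regard the estimates as independent variables with unknown, unequal variances. Some of the estimates can be nearly worthless because the cluster is small or its shocks are large. Existing theory shows how to keep such clusters from distorting the size of a test. It says much less about power. In this paper, I ask how much power any valid test can retain when the identity of the noisy clusters is unknown.

My starting point is Hagemann (2019), who adjusts the level of the permutation test for a difference in means and emphasizes its robustness to highly variable clusters. His Theorem 2.1 shows that, with heterogeneous symmetric errors, the largest null probability that all $q_1$ treated estimates exceed all $q_0$ control estimates is $2^{-\min\{q_1,q_0\}}$. His power bounds rest on the same event. A single noisy cluster destroys this event half of the time, and I show that it also holds the power of the adjusted test down to one half.

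The main result is an exact description of how far this can be improved. Delete the $h_1$ smallest treated estimates and the $h_0$ largest control estimates, and reject if the remaining treated estimates all exceed the remaining control estimates. I show that the size of this test is a binomial tail whose first term is Hagemann's bound. No test that is valid under symmetry tolerates more noisy clusters, and none has a substantially smaller worst-case type II error than a randomized version of it. Under normality more clusters can be tolerated, but only by tests that sometimes treat a larger treated estimate as weaker evidence of a positive effect.

Size control with finitely many heterogeneous clusters is studied by Ibragimov and Müller (2010, 2016) and Canay, Romano, and Shaikh (2017). The trimmed test compares two sign-test confidence bounds. Hettmansperger (1984) proposes such comparisons for two random samples, and it is well known that comparing intervals is conservative for normal estimators with known standard errors (Schenker and Gentleman, 2001). Potthoff (1963) and Pratt (1964) give large-sample results for rank tests under unequal scales. I know of no earlier finite-sample size formula for the trimmed test under heterogeneous symmetric errors.

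The power analysis borrows three ideas. Tolerance is a relative of test resistance (Ylvisaker, 1977). The geometric distribution in one lower bound comes from the classical proof that the one-sample sign test is maximin (Lehmann and Romano, 2005, Chapter 8). The non-monotone test uses the fact that nearly coincident normal observations reveal their mean, which Chierichetti, Dasgupta, Kumar, and Lattanzi (2014) exploit for estimation.

I write $a\vee b$ and $a\wedge b$ for the maximum and minimum, and
$$B(m,h)=2^{-m}\sum_{j=0}^{h}\binom mj .$$
Proofs are in the appendix.

## 2. Trimmed inference with heterogeneous symmetric variables

This section defines the test and computes its size. Let $q=q_1+q_0$. The treated variables are $X_k=\mu_1+\xi_k$ for $k\le q_1$ and the control variables are $X_k=\mu_0+\xi_k$ for $q_1<k\le q$. The errors $\xi_k$ are independent. In the *symmetric model*, each has an arbitrary continuous distribution that is symmetric about zero. In the *normal model*, $\xi_k\sim N(0,\sigma_k^2)$ with arbitrary $\sigma_k>0$.

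A test is a measurable function $\varphi\colon\mathbb R^q\to[0,1]$. It has level $\alpha$ in a model if $\mathrm E\varphi(X)\le\alpha$ for every distribution in that model with $\mu_1=\mu_0$. The alternative is $\delta=\mu_1-\mu_0>0$. A test is *monotone* if it is nondecreasing in each treated variable and nonincreasing in each control variable.

Let $L(h_1)$ be the $(h_1+1)$-th smallest treated variable and $U(h_0)$ the $(h_0+1)$-th largest control variable. The *trimmed test* rejects if $L(h_1)>U(h_0)$. It is monotone.

**Theorem 2.1 (Size of the trimmed test).** *Let $0\le h_i\le (q_i-1)/2$ for $i=0,1$. In both the symmetric and the normal model,*
$$\sup_{\mu_1=\mu_0}P\bigl(L(h_1)>U(h_0)\bigr)=B(q_1,h_1)\vee B(q_0,h_0),$$
*where the supremum also runs over the error distributions. The right-hand side also bounds the rejection probability for every exchangeable $X$.*

The case $h_1=h_0=0$ gives Theorem 2.1 of Hagemann (2019). In general, $L(h_1)$ and $U(h_0)$ are confidence bounds with error probabilities $\alpha_i=B(q_i,h_i)$, and the theorem says that no Bonferroni correction is needed to compare them. This depends on symmetry. If the errors only have median zero, the size is $\alpha_1+\alpha_0-\alpha_1\alpha_0$, as can be seen by inflating the positive treated errors and the negative control errors.

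The result extends to any number of groups, such as the four groups in a triple difference.

**Corollary 2.2 (Linear combinations).** *Suppose group $j\le J$ consists of $m_j$ continuous variables that are symmetric about $\mu_j$, and all variables are independent. Let $c_j\neq0$ and $0\le h_j\le(m_j-1)/2$. Multiply the variables in group $j$ by $c_j$ and let $L_j$ be the $(h_j+1)$-th smallest product. Then the supremum of $P(\sum_jL_j>\sum_jc_j\mu_j)$ over all such distributions is $\max_jB(m_j,h_j)$.*

Randomization makes intermediate levels available. Suppose
$$2^{-(q_1\wedge q_0)}\le\alpha\le1/4\tag{1}$$
and let $\bar h_i=\max\{h:B(q_i,h)\le\alpha\}$. Draw $H_i\in\{\bar h_i,\bar h_i+1\}$ such that $\mathrm EB(q_i,H_i)=\alpha$, with $H_1$, $H_0$, and $X$ independent. Let $\varphi_\alpha$ be the test that rejects if $L(H_1)>U(H_0)$.

**Corollary 2.3 (Randomized trimming).** *Under (1), $\varphi_\alpha$ has size $\alpha$ in the symmetric and the normal model.*

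## 3. Limits on power with noisy variables

I now compare the trimmed test with all other tests. Say that $\varphi$ *tolerates* $(h_1,h_0)$ in a model if $\mathrm E\varphi(X)\to1$ along every sequence of distributions in that model with the following property: $\delta>0$, and $\xi_k/\delta\to0$ in probability for all but at most $h_1$ treated and $h_0$ control variables. The remaining variables still obey the model, but their dispersion is unrestricted.

For a quantitative comparison, fix $0<\varepsilon<1/2$. Let $\mathcal A_\varepsilon$ consist of the distributions in the symmetric model with $\delta>0$ and
$$P(\xi_k\ge\delta/2)\le\varepsilon\quad\text{for all }k.$$
Each variable then lands on the wrong side of the midpoint of $\mu_0$ and $\mu_1$ with probability at most $\varepsilon$. The leading example is a variable that is extremely noisy with probability $2\varepsilon$ and precise otherwise. Let $\mathcal N_\varepsilon\subset\mathcal A_\varepsilon$ be the subset in which each $\xi_k$ is a scale mixture of centered normals.

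The adjusted permutation test rejects if $\hat p\le\bar\alpha$, where $\hat p$ is the fraction of the $\binom q{q_1}$ treatment assignments whose difference in means is at least the observed one. Every $\bar\alpha$ in Table 1 of Hagemann (2019) satisfies the condition of the next result.

**Proposition 3.1 (Adjusted permutation test).** *Let $\bar\alpha<(q_1\wedge q_0)/q$. In the normal model, the adjusted permutation test tolerates neither $(1,0)$ nor $(0,1)$. The supremum of its type II error over $\mathcal N_\varepsilon$ is at least $(1-(1-2\varepsilon)^q)/2$.*

The following theorem gives the exact limit for four classes of tests.

**Theorem 3.2 (Largest number of noisy variables).** *Let $0<\alpha<1/2$ and $0\le h_i\le q_i$.*

*(a) In the symmetric model, some level-$\alpha$ test tolerates $(h_1,h_0)$ if and only if*
$$B(q_1,h_1)\vee B(q_0,h_0)\le\alpha.\tag{2}$$

*(b) In the normal model, some monotone level-$\alpha$ test tolerates $(h_1,h_0)$ if and only if (2) holds.*

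*(c) In the normal model, some level-$\alpha$ test that also has level $\alpha$ for all exchangeable $X$ tolerates $(h_1,h_0)$ if and only if*
$$h_1\le q_1-2,\qquad h_0\le q_0-2,\qquad \binom{h_1+h_0}{h_1}\le\alpha\binom q{q_1}.$$

*(d) In the normal model, some level-$\alpha$ test tolerates $(h_1,h_0)$ if and only if $h_1\le q_1-2$ and $h_0\le q_0-2$.*

*Remarks.* (i) The trimmed test attains the limits in (a) and (b).

(ii) Part (c) imposes the same size guarantees as the adjusted permutation test. If $q_1=q_0=m\geq3$ and $h_1=h_0=m-3$, its last condition reads
$$\frac{m(m-1)(m-2)}{8(2m-1)(2m-3)(2m-5)}\le\alpha .$$
The left side is at most $1/20$. Three precise variables per group therefore suffice at the 5% level, however many noisy ones there are. The test constructed for (c) and (d) needs a very large signal-to-noise ratio. It serves to locate the limit, and I do not recommend it for applications.

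The next theorem is a finite-sample bound on power. Let $M_i\sim\mathrm{Binomial}(q_i,\varepsilon)$ be independent of $H_i$, and define
$$\beta_i=P(M_i>H_i),\qquad \kappa_i=\frac{B(q_i,\bar h_i+1)}{B(q_i,\bar h_i+1)-\alpha}.$$
The constants $\kappa_i$ do not depend on $\varepsilon$.

**Theorem 3.3 (Minimax type II error).** *Suppose (1) holds and $0<\varepsilon<1/2$.*

*(a) The randomized trimmed test satisfies*
$$\sup_{\mathcal A_\varepsilon}\mathrm E(1-\varphi_\alpha)\le\beta_1+\beta_0-\beta_1\beta_0 .$$

*(b) Every test $\varphi$ with level $\alpha$ in the symmetric model satisfies*
$$\sup_{\mathcal A_\varepsilon}\mathrm E(1-\varphi)\ge\max\{\beta_1,\ \beta_0,\ \beta_1+\beta_0-\kappa_1\kappa_0\beta_1\beta_0\}.\tag{3}$$

*(c) Every monotone test with level $\alpha$ in the normal model satisfies (3), even with $\mathcal N_\varepsilon$ in place of $\mathcal A_\varepsilon$.*

The upper and lower bounds never differ by more than a factor of two. As $\varepsilon\to0$ with $q_1$, $q_0$, and $\alpha$ fixed, their ratio tends to one. The smallest attainable worst-case error is then $(1+o(1))(\beta_1+\beta_0)$, which is of exact order $\varepsilon^{(\bar h_1\wedge\bar h_0)+1}$. The worst-case error of the adjusted permutation test in Proposition 3.1 is at least $(q+o(1))\varepsilon$. At the 5% level, an error of smaller order than $\varepsilon$ is attainable in these classes of tests if and only if $q_1\wedge q_0\ge8$.

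*Remarks.* (i) The lower bounds for the symmetric model also apply to tests that are only required to be valid for errors $\sigma_kZ_k$ with arbitrary iid continuous symmetric $Z_k$, as in Hagemann (2019). The proofs use only null distributions with densities. Such an error $\xi_k$ is the total variation limit of the scale mixtures $|\xi_k|Z_k$, where $Z_k$ is independent and uniform on $[-1-\eta,-1]\cup[1,1+\eta]$ and $\eta\to0$.

(ii) Optimality here concerns the worst case. With standard normal errors and large equal groups, the usual limit theory for sample quantiles shows that $\varphi_\alpha$ needs an effect about $\sqrt\pi$ times as large as a comparison of means does to reach power one half. A compromise is to split the level between the two tests. With twelve variables per group, tolerating $(1,1)$ uses only $B(12,1)<.0032$ of it.

## 4. Trimmed inference with heterogeneous clusters

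This section applies the test to cluster-level estimates. Suppose $\hat\theta_{n,k}$ estimates $\theta_1$ if cluster $k$ is treated and $\theta_0$ otherwise. In a difference-in-differences design, for example, it can be the coefficient on the post-intervention dummy in a regression that uses only cluster $k$. Assume that the estimates are independent and that there are constants $\sigma_{n,k}>0$ such that
$$(\hat\theta_{n,k}-\theta_{1\{k\le q_1\}})/\sigma_{n,k}\rightsquigarrow N(0,1)\quad\text{as }n\to\infty,\text{ for each }k.\tag{4}$$
The parameters may depend on $n$. In contrast to Theorem 3.2 of Hagemann (2019), the clusters need not share a rate of convergence.

**Theorem 4.1 (Size and consistency).** *Suppose the estimates are independent and satisfy (4). Apply the trimmed test to them with $(h_1,h_0)$ satisfying (2) for some $\alpha<1/2$. If $\theta_1=\theta_0$, the limit superior of the rejection probability is at most $\alpha$. If $\theta_1>\theta_0$ and $\sigma_{n,k}/(\theta_1-\theta_0)\to0$ for all but at most $h_1$ treated and $h_0$ control clusters, the rejection probability tends to one.*

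## 5. Numerical results

The numbers in this section are evaluations of the formulas above. No simulation is involved.

**Example 5.1 (Balanced designs).** Let $\alpha=.05$ and $\varepsilon=.05$, so that on average one cluster in ten can be arbitrarily noisy. The last three columns are bounds on the worst-case type II error, rounded outward.

| $q_1=q_0$ | $\bar h_i$ | Lower bound (3) | $\varphi_\alpha$, at most | Adjusted permutation test, at least |
|---|---|---|---|---|
| 8 | 1 | .0946 | .0980 | .407 |
| 12 | 2 | .0183 | .0193 | .460 |
| 16 | 4 | .001442 | .001444 | .482 |

With twelve clusters per group and $h_1=h_0$, the adjusted permutation test tolerates no noisy cluster. The limits in parts (a) to (d) of Theorem 3.2 are two, two, nine, and ten per group. ∎

**Example 5.2 (Fifteen treated and seventeen control schools).** In the design of the main application in Hagemann (2019), the nonrandomized 5% trimmed test rejects if the fourth smallest treated estimate exceeds the fifth largest control estimate. Its size is $B(17,4)\approx.0245$. Because $B(15,4)\approx.059$ and $B(17,5)\approx.072$, no monotone 5% test tolerates an additional noisy school in either group. ∎

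## Appendix: Proofs

Call a continuously distributed variable $V$ *$a$-tilted* if
$$P(V>t)\le aP(|V|>t)\quad\text{for all }t\ge0.$$

**Lemma A.1.** *Let $\xi_1,\dots,\xi_m$ be independent, continuous, and symmetric about zero, with order statistics $\xi_{(1)}<\dots<\xi_{(m)}$. Let $H$ be an integer-valued variable, independent of them, with $0\le H\le(m-1)/2$. Then $\xi_{(H+1)}$ is $\mathrm EB(m,H)$-tilted.*

*Proof.* Fix $t\ge0$, condition on $|\xi_1|,\dots,|\xi_m|$, and let $k$ be the number of these that exceed $t$. The signs are independent fair coins. By the distribution of the waiting time for the $a$-th head,
$$G_k(a):=P\bigl(\mathrm{Binomial}(k,1/2)\ge a\bigr)=\sum_{j=1}^k\binom{j-1}{a-1}2^{-j},\qquad a\ge1 .$$
Fix $h\le(m-1)/2$ and put $a=m-h$ and $b=h+1$, so that $a\ge b$. The conditional probabilities of $\xi_{(h+1)}>t$ and $\xi_{(h+1)}<-t$ are $G_k(a)$ and $G_k(b)$. Both vanish if $k<b$.

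The ratio $\binom{j-1}{a-1}/\binom{j-1}{b-1}$ is zero for $b\le j<a$ and proportional to $(j-b)!/(j-a)!$ for $j\ge a$. It is therefore nondecreasing in $j\ge b$, and so is the ratio of the partial sums. For $b\le k\le m$, this gives
$$\frac{G_k(a)}{G_k(b)}\le\frac{G_m(a)}{G_m(b)}=\frac{B(m,h)}{1-B(m,h)}.$$
Hence $G_k(m-h)\le B(m,h)w(h)$, where $w(h)=G_k(m-h)+G_k(h+1)$ is the conditional probability of $|\xi_{(h+1)}|>t$.

For $1\le h\le(m-1)/2$,
$$w(h-1)-w(h)=2^{-k}\left[\binom kh-\binom k{m-h}\right]\ge0 .$$
The inequality is clear if $m-h>k$. Otherwise it follows from the symmetry and unimodality of binomial coefficients, because $k-(m-h)\le h\le m-h$. Thus $w$ is nonincreasing while $B(m,\cdot)$ is increasing. Chebyshev's association inequality yields
$$\mathrm E\,G_k(m-H)\le\mathrm E[B(m,H)w(H)]\le\mathrm EB(m,H)\,\mathrm Ew(H),$$
where the expectations are over $H$. Now average over the absolute values. ∎

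*Proof of Theorem 2.1 and Corollary 2.3.* For the theorem, set $H_i=h_i$. For the corollary, note that $B(m,\lfloor(m-1)/2\rfloor)\ge1/4\ge\alpha$ for every $m$, so $H_i\le(q_i-1)/2$ almost surely. In both cases put $\alpha_i=\mathrm EB(q_i,H_i)$.

Let $\mu_1=\mu_0=\mu$, $V=L(H_1)-\mu$, and $W=\mu-U(H_0)$. These variables are independent. By Lemma A.1, $V$ is $\alpha_1$-tilted and $W$ is $\alpha_0$-tilted. Up to a null set, $V+W>0$ if and only if $V>|W|$ or $W>|V|$. Conditioning on $W$ in the first event and on $V$ in the second gives
$$P(V+W>0)\le\alpha_1P(|V|>|W|)+\alpha_0P(|W|>|V|)\le\alpha_1\vee\alpha_0 .$$
If the treated errors are standard normal and the control errors are normal with variances tending to zero, the left side tends to $P(V>0)=\alpha_1$. Reversing the roles gives $\alpha_0$.

If $X$ is exchangeable, add iid $N(0,s^2)$ noise to its entries. The ranks of the resulting vector are uniformly distributed. Its rejection probability therefore equals that of an iid normal vector and obeys the bound. The rejection region is open, so Fatou's lemma preserves the bound as $s\to0$. ∎

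*Proof of Corollary 2.2.* Let $a=\max_jB(m_j,h_j)\le1/2$. Each $V_j=L_j-c_j\mu_j$ is $a$-tilted. Let $\zeta_j$ be independent signs, independent of the data, with $P(\zeta_j=1)=a$. For $t\ge0$,
$$P(V_j>t)\le P(\zeta_j|V_j|>t)\quad\text{and}\quad P(V_j<-t)\ge P(\zeta_j|V_j|<-t).$$
Thus $V_j$ is stochastically smaller than $\zeta_j|V_j|$. By independence, $P(\sum_jV_j>0)\le P(\sum_j\zeta_j|V_j|>0)$.

Condition on the $|V_j|$. The last sum is positive exactly when $\{j:\zeta_j=1\}$ carries more than half of $\sum_j|V_j|$. Any two such sets intersect. The biased Erdős–Ko–Rado theorem (see Friedgut, 2008) states that a random set containing each element independently with probability $a\le1/2$ belongs to a given pairwise intersecting family with probability at most $a$. This proves the bound. It is approached when the errors in all groups but a maximizing one shrink to zero. ∎

In the next three proofs, $Z,Z_1,\dots,Z_q$ are independent standard normal and limits are as $s\downarrow0$. Two distributions are called *close* if their total variation distance tends to zero. For fixed $a$, the distributions of $a+Z/s$ and $Z/s$ are close.

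*Proof of Proposition 3.1.* Suppose $|X_k|>\sum_{j\ne k}|X_j|$ and $X_k$ has the wrong sign, meaning negative if $k$ is treated and positive otherwise. Every assignment that moves $k$ to the other group raises the difference in means by at least
$$(q_1^{-1}+q_0^{-1})\Bigl(|X_k|-\sum_{j\ne k}|X_j|\Bigr)>0.$$
Hence $\hat p\ge(q_1\wedge q_0)/q$ and the test does not reject.

Let $\mu_1=1$ and $\mu_0=0$. If one variable has standard deviation $1/s$ and the others have standard deviation $s$, the event above occurs for that variable with probability tending to $1/2$. This proves the first claim.

For the second, let $\xi_k=S_kZ_k$, where the independent scales $S_k$ equal $s^{-k}$ with probability $2\varepsilon$ and $s$ otherwise. For small $s$,
$$P(\xi_k\ge1/2)=2\varepsilon\,\Phi(-s^k/2)+(1-2\varepsilon)\Phi(-1/(2s))\le\varepsilon,\tag{5}$$
because the first term falls short of $\varepsilon$ by an amount of order $s^k$ and the second is exponentially small. The distribution therefore lies in $\mathcal N_\varepsilon$. With probability $1-(1-2\varepsilon)^q$, some scale is large. The variable with the largest scale then dominates the others with probability tending to one and has the wrong sign with probability tending to $1/2$. ∎

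*Proof of Theorem 3.2.* Conditions on $h_0$ follow from those on $h_1$ by changing signs and exchanging the groups, so I prove necessity only for $h_1$.

*Sufficiency in (a) and (b).* Condition (2) and $\alpha<1/2$ imply $h_i\le(q_i-1)/2$. The trimmed test then has level $\alpha$ by Theorem 2.1. Along any sequence in the definition of tolerance, $L(h_1)>(\mu_1+\mu_0)/2>U(h_0)$ with probability tending to one.

*Necessity in (a).* For a set $A$ of treated indices, let $P_A$ be the distribution under which $X_k=-1+sZ_k$ for $k\in A$, $X_k=1+sZ_k$ for the other treated $k$, and $X_k=sZ_k$ for controls. The average of $P_A$ over all $2^{q_1}$ sets $A$ is a null distribution in the symmetric model.

Let $|A|\le h_1$. Consider the alternative with $\mu_1=1$, $\mu_0=0$, errors $\pm2+sZ_k$ with independent fair signs for $k\in A$, and errors $sZ_k$ otherwise. Its type II error tends to zero by tolerance. It is a mixture in which $P_A$ has weight $2^{-|A|}$, so $\mathrm E_{P_A}\varphi\to1$. Averaging over $A$ gives $\alpha\ge B(q_1,h_1)$.

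*Necessity in (b).* Let $Y$ be the null vector with treated entries $Z_k/s$ and control entries $sZ_k$. For a treated set $A$ with $|A|\le h_1$, obtain $Y^A$ from $Y$ by replacing the treated entries outside $A$ with $1+sZ_k$. The distribution of $Y^A$ is close to that of an alternative with $\mu_1=1$ and $\mu_0=0$ in which only $A$ is noisy. Hence $\varphi(Y^A)\to1$ in probability.

Let $F_A$ be the event that $A$ is the set of treated indices with $Z_k<0$. On $F_A$, apart from an event of vanishing probability, $Y_k\ge Y_k^A$ for all treated $k$. Monotonicity gives $\mathrm E[\varphi(Y)1_{F_A}]\to2^{-q_1}$. Summing over $A$ gives $\alpha\ge B(q_1,h_1)$.

*Necessity in (c) and (d).* Suppose $h_1\ge q_1-1$. Let $X_1=d+sZ_1$, let the other treated variables be $Z_k/s$, and let the controls be $sZ_k$. For each fixed $d>0$, this distribution is close to an alternative with $\mu_1=d$, $\mu_0=0$, and $q_1-1$ noisy treated variables. The rejection probability therefore tends to one. Drawing $d$ independently from $N(0,1)$ produces a null distribution in the normal model. Fatou's lemma gives $\alpha\ge P(d>0)=1/2$, a contradiction.

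For the last condition in (c), put $k_i=q_i-h_i$. Take $k_1$ variables of the form $1+sZ_k$, another $k_0$ of the form $sZ_k$, and $h_1+h_0$ of the form $Z_k/s$. Arrange them in uniformly random order. The resulting vector is exchangeable. The first $k_1$ variables all land in the treated group and the next $k_0$ all land in the control group with probability
$$\pi=\binom{h_1+h_0}{h_1}\Big/\binom q{q_1}.$$
Given any such arrangement, the distribution is close to a tolerated alternative. Hence $\alpha\ge\pi$.

*Sufficiency in (c) and (d).* Let $k_1,k_0\ge2$. Consider all pairs of sets $A,C\subset\{1,\dots,q\}$ with $|A|=k_1$, $|C|=k_0$, and $g=\min_AX_k-\max_CX_k>0$. Define
$$R(A,C)=\frac{(\max_AX_k-\min_AX_k)\vee(\max_CX_k-\min_CX_k)}{g}.$$
Let $R^*$ be the minimum over these pairs, or $\infty$ if there are none. Call a pair *correct* if all of $A$ is treated and all of $C$ is untreated. Reject if $R^*<\alpha/(2q^2)$ and every minimizing pair is correct.

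For any data vector with $R^*<\infty$, fix one minimizing pair. After a uniformly random permutation of the entries, their new positions still form a minimizing pair, which is correct with probability $\pi$. The test therefore has level $\pi$ for exchangeable $X$.

Next, for $0<\eta\le1/2$ and any real $x$,
$$P(|Z-x|<\eta|Z|)\le\eta .$$
The event is empty if $x=0$, and by symmetry it suffices to consider $x>0$. Then $Z$ must lie in an interval with left endpoint $u=x/(1+\eta)$ and length $2\eta u/(1-\eta)\le4\eta u$. Its probability is at most $4\eta u\Phi'(u)\le4\eta\Phi'(1)<\eta$.

Conditioning on $X_j$ now shows that, in the normal model,
$$\Omega_\eta=\{|X_j-X_k|\ge\eta|\xi_k|\text{ for all }j\ne k\}$$
has probability at least $1-q^2\eta$. Suppose $\Omega_\eta$ occurs and $R(A,C)<\eta/2$. Each $k\in A\cup C$ has a companion $j$ in the same set, so $|\xi_k|\le|X_j-X_k|/\eta<g/2$. Every variable in $A$ then has a strictly larger mean than every variable in $C$.

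This is impossible if $\mu_1=\mu_0$, so the choice $\eta=\alpha/q^2$ shows that the test has level $\alpha$. If $\mu_1>\mu_0$, it means that the pair is correct. Along a sequence in the definition of tolerance, choosing $A$ and $C$ among the precise variables shows that $R^*\to0$ in probability. The limit inferior of the power is thus at least $1-q^2\eta$ for every small $\eta>0$. ∎

*Proof of Theorem 3.3.* (a) Count the treated variables at or below the midpoint and the control variables at or above it. The two counts are independent and stochastically smaller than $M_1$ and $M_0$. The test rejects whenever they are at most $H_1$ and $H_0$. Its power is therefore at least $(1-\beta_1)(1-\beta_0)$.

*A bound common to (b) and (c).* Let $F$ be a continuous distribution that puts mass $\varepsilon$ on $(-\infty,0)$. Let $\tilde F$ be the equal mixture of $F$ conditioned on $(-\infty,0)$ and $F$ conditioned on $(0,\infty)$. Put $Y_k=X_k$ for treated variables and $Y_k=1-X_k$ for controls. Under $Q$, let the $Y_k$ be iid with distribution $F$. Obtain $P_i$ from $Q$ by replacing $F$ with $\tilde F$ in group $i$.

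Under $Q$, the numbers $M_1$ and $M_0$ of negative $Y_k$ in the two groups are independent and $\mathrm{Binomial}(q_i,\varepsilon)$. Define
$$\lambda_i=2^{q_i}\varepsilon^{\bar h_i+1}(1-\varepsilon)^{q_i-\bar h_i-1},\qquad \ell_i=\lambda_i\frac{dP_i}{dQ}=\Bigl(\frac{1-\varepsilon}{\varepsilon}\Bigr)^{M_i-\bar h_i-1},\qquad u_i=1\wedge\ell_i .$$
Let $\psi_i=P(H_i\ge M_i\mid M_i)$. Then $\psi_i=1$ if $\ell_i<1$ and $\psi_i=0$ if $\ell_i>1$, so $u_i=1-\psi_i+\psi_i\ell_i$. Because $\mathrm E_{P_i}\psi_i=\alpha$,
$$e_i:=\mathrm E_Qu_i=\beta_i+\lambda_i\alpha .$$
Moreover,
$$\beta_i\ge P(H_i=\bar h_i)\,Q(M_i=\bar h_i+1)=\bigl(B(q_i,\bar h_i+1)-\alpha\bigr)\lambda_i,$$
which implies $e_i\le\kappa_i\beta_i$.

Every test satisfies, pointwise, $1-\varphi+\varphi\ell_i\ge u_i$ and
$$1-\varphi+\varphi(\ell_1+\ell_0)\ge1\wedge(\ell_1+\ell_0)\ge u_1+u_0-u_1u_0 .$$
Suppose $\mathrm E_{P_i}\varphi\le\alpha+\gamma$ for $i=0,1$ and some $\gamma\ge0$. Taking expectations under $Q$ and using the independence of $u_1$ and $u_0$ gives
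$$\mathrm E_Q(1-\varphi)\ge\max\{\beta_1,\beta_0,\beta_1+\beta_0-e_1e_0\}-(\lambda_1+\lambda_0)\gamma.\tag{6}$$
The maximum is at least the right-hand side of (3). It remains to choose $F$.

(b) Let $r=\varepsilon/(1-\varepsilon)$. Let $G$ be integer-valued with $P(G=j)$ proportional to $r^{|j|}$, and let $D$ be independent and uniform on $(-1/2,1/2)$. Then $\xi=2G+D$ is symmetric and $P(\xi\ge1/2)=P(G\ge1)=r/(1+r)=\varepsilon$. Let $F$ be the distribution of $1+\xi$. It puts mass $\varepsilon$ on $(-\infty,0)$, and $Q\in\mathcal A_\varepsilon$ with $\mu_1=1$ and $\mu_0=0$.

For $j\ge0$, the points $2j+1$ and $-(2j+1)$ have weights proportional to $r^j$ and $r^{j+1}$ in the distribution of $1+2G$. The density of $F$ therefore satisfies $f(-x)=rf(x)$ for $x>0$, and $\tilde F$ is symmetric about zero. It follows that all $X_k$ are symmetric about zero under $P_1$ and about one under $P_0$. Both are null distributions, so (6) holds with $\gamma=0$.

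(c) Let $S$ be independent of $Z$ and equal $1/s$ with probability $2\varepsilon$ and $s$ otherwise. By (5) with $k=1$, the alternative with $\mu_1=1$, $\mu_0=0$, and iid errors distributed as $SZ$ lies in $\mathcal N_\varepsilon$ for small $s$. Let $\nu$ be $N(1,s^2)$ conditioned on $(0,2)$ and put
$$F=2\varepsilon N(0,s^{-2})+(1-2\varepsilon)\nu .$$
Then $F$ puts mass $\varepsilon$ on $(-\infty,0)$, and $Q$ is close to that alternative.

A draw from $\tilde F$ can be generated as follows. Start with $Z/s$ and, if it is positive, replace it with probability $(1-2\varepsilon)/(1-\varepsilon)$ by a draw from $\nu$. The result is at most $Z/s$ unless $0<Z/s<2$, an event of vanishing probability. By monotonicity, replacing the treated variables under $P_1$ with $Z_k/s$ lowers the rejection probability by at most $o(1)$.

The control variables under $P_1$ are close to independent copies of $SZ$. After both replacements, the distribution is a mixture of null distributions from the normal model. Hence $\mathrm E_{P_1}\varphi\le\alpha+o(1)$. The same argument with the groups exchanged and center one gives $\mathrm E_{P_0}\varphi\le\alpha+o(1)$. Now let $s\to0$ in (6). ∎

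*Proof of Theorem 4.1.* Let $d_{n,k}$ be the Kolmogorov distance between the distribution of the left side of (4) and $N(0,1)$. It tends to zero by Pólya's theorem. Under the null, replace the estimates one at a time with independent $N(\theta_0,\sigma_{n,k}^2)$ variables. Given the other coordinates, the values of the $k$-th coordinate that lead to rejection form a half-line, the whole line, or the empty set. By independence, the $k$-th replacement changes the rejection probability by at most $d_{n,k}$. Theorem 2.1 then bounds the rejection probability by $\alpha+\sum_kd_{n,k}$.

Under the alternative, (4) implies that, with probability tending to one, all but at most $h_1$ treated estimates exceed $(\theta_1+\theta_0)/2$ and all but at most $h_0$ control estimates fall below it. The test rejects on this event. ∎
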